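# A Short Self-Contained Proof for Certified Linear Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonifaci and Galatro showed that, for $n$ labeled points in dimension $d$ with input size $L$, either a separating hyperplane or $d+2$ inseparable points can be found in time $O(n^{3.5}L+nd^3)$. Their proof rests on strong duality and on an exact solver for linear programs. We prove the same theorem from two short lemmas of linear algebra, using neither. A Newton iteration assigns weights to the points. If the weighted sum fails to separate, the weights are so large that an elimination loop must run into an exact certificate of inseparability. The dimension-free version of the theorem follows deterministically, within the same time bound.

**Keywords:** Certifying algorithm · Linear separability · Kirchberger's theorem · Newton's method · Perceptron

## 1 Introduction

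An algorithm is *certifying* if its answer comes with evidence that a simple checker can verify [12]. In binary linear classification, the evidence for a positive answer is a separating hyperplane. For a negative answer, Kirchberger's theorem [10] promises a small obstruction: every inseparable finite set of labeled points in $\mathbb R^d$ has an inseparable subset of at most $d+2$ points.

Bonifaci and Galatro [2, Theorem 5] proved that one of the two certificates can be computed in time $O(n^{3.5}L+nd^3)$. They solve a primal-dual pair of linear programs, turn a dual solution into a common point of two convex hulls, and then remove data points one at a time. This note shows that the linear programs need not be solved. The resulting proof is complete in about a page and cites no result from optimization or convexity.

**Main results and techniques.** We prove both results of [2].

- Certified Linear Classification is solvable in time $O(n^{3.5}L+nd^3)$ (Theorem 1). The proof uses Gaussian elimination, Cramer's rule, Hadamard's inequality, and the fact that a Gram matrix is positive semidefinite.
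- Its dimension-free variant, solved in randomized polynomial time in [2, Theorem 6], is solvable deterministically within the same bound (Theorem 2).

The simplification comes from the fact that crude weights on the points suffice for both answers. Separation is a strict inequality, so it tolerates error. In the inseparable case the weights only guide the choice of a small subset. The certificate is a linear dependence within that subset, computed from the input alone, so it is automatically exact.

**Related work.** The shortest earlier argument known to us is folklore: normalize the dual program and take a vertex, whose support is a small infeasible subsystem (see Gleeson and Ryan [6]). This delegates the whole task to a solver that returns exact vertices. With the solver's proof included, for instance in the elementary form of Mehlhorn and Saxena [13], the argument has five parts:

1. setting up a primal-dual pair;
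2. building an auxiliary program with a known starting point, and relating it to the original one;
3. following a central path;
4. converting a near-optimal solution into an exact one;
5. reducing the support.

Our proof omits parts 1, 2 and 4, and proves a version of each remaining part in a few lines.

Both remaining ingredients have known sources. Newton's method for scaling a positive semidefinite matrix, as a route to linear programming without an auxiliary program, is due to Khachiyan and Kalantari [9]. Up to normalization, our path is that of Chan-Hon-Tong [4], who assumes separable data and uses self-concordance theory with an amortized analysis. The quadratic error identity in Lemma 1 is standard; see Vladu [16, Section 3.2]. The elimination step is Carathéodory's [3], in the objective-monotone form called purification [11]. Combining purification with a determinant bound is also classical [8].

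What we contribute is the direct link between the two ingredients. One misclassified point forces the weights beyond the determinant bound, and then purification can only end in the required certificate.

Section 4 uses Novikoff's perceptron argument [15]. Deterministic constructions of this kind for the approximate Carathéodory theorem appear in [1, 14].

**Organization.** Section 2 fixes the problem and the notation. Section 3 proves the main theorem, Section 4 derives the dimension-free version, and Section 5 concludes.

## 2 Problem and Notation

**Linear separability.** The input consists of points $x^1,\dots,x^n\in\mathbb Q^d$ with labels $y_i\in\{-1,1\}$. The sets of positive and negative points are $P$ and $Q$. As in [2], every point has last coordinate $1$, which can be arranged by appending a coordinate. A separating hyperplane is then described by a vector $v$ with

$$y_i\,v^\top x^i\ge 1\qquad(i=1,\dots,n).\tag{1}$$

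**Problem definition.** The task posed in [2] is the following.

*Problem 1 (Certified Linear Classification).*
**Given:** labeled points as above.
**Return:** a vector satisfying (1), or at most $d+2$ of the points that no hyperplane separates.

We will return at most $d+1$ points. This is Kirchberger's bound when the constant coordinate is not counted.

**A note on the computational model.** As in [2], time is measured on a unit-cost RAM, and $L\ge nd$ is the binary length of the input. Bit lengths are treated in Remark 1.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $\circ$ for the coordinatewise product. Inequalities between vectors are coordinatewise. Let $m_i\geq 1$ be the product of the denominators in $x^i$, and put

$$a_i=m_iy_ix^i,\qquad A=(a_1\ \cdots\ a_n),\qquad G=A^\top A,\qquad H=n\prod_{i=1}^n\|a_i\|_1 .$$

The $a_i$ are nonzero integer vectors, so every factor in $H$ is at least $1$. Hence

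$$\sum_{i,j}|G_{ij}|\le\Big(\sum_i\|a_i\|_1\Big)^2\le H^2.\tag{2}$$

Also $\log H=O(L)$, because $\log\|a_i\|_1$ is at most a constant times the binary length of $x^i$.

**Witnesses.** If $A^\top v>0$, then $v/\min_i(y_iv^\top x^i)$ satisfies (1). A *negative witness* is a nonzero vector $u\ge0$ with $Au=0$ and at most $d+1$ nonzero entries. The points in its support are inseparable, since a vector $v$ separating them would give $0=v^\top Au=\sum_iu_i\,v^\top a_i>0$.

*Example 1.* Label the points $0,1,2$ of the line by $+,-,+$. The columns of $A$ are $(0,1)$, $(-1,-1)$ and $(2,1)$, and $u=(1,2,1)$ is a negative witness.

## 3 A Certifying Algorithm

Algorithm 1 keeps weights $z\in\mathbb R^n$ on the points, and its candidate separator is $Az$. This candidate classifies point $i$ correctly exactly when $(Gz)_i>0$. Define

$$F(z)=z\circ(\mathbf 1+Gz),\qquad \delta=\frac1{8\lceil\sqrt n\,\rceil}.$$

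The first loop keeps every coordinate of $F(z)$ close to a number $\mu$ that grows geometrically. A misclassified point must then have weight at least $\mu/2$, whereas $\|Az\|$ is only $O(\sqrt{n\mu})$. The second loop turns this disparity into a negative witness.

```
Algorithm 1: Certified Linear Classification

μ ← 1/(2H²);  z ← μ·1
while μ ≤ 6nH² do                                       // Lemma 1
    solve (μI + ZGZ)h = μ·1 − F(z), where Z = Diag(z)
    z ← z + Zh;  μ ← (1+δ)μ
if Gz > 0 then return (True, Az rescaled to satisfy (1))
repeat                                                  // Lemma 2
    S ← any d+1 indices in the support of z (all, if there are fewer)
    find u ≠ 0 supported in S with Au = 0, signed so that Σ u_i ≥ 0
    if u ≥ 0 then return (False, u)
    z ← z + tu, where t = min{ −z_i/u_i : u_i < 0 }
```

### 3.1 Growing the weights

**Lemma 1.** *Initially, and after each iteration of the first loop,*

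$$z>0\qquad\text{and}\qquad\|F(z)-\mu\mathbf 1\|\le\mu/2.\tag{3}$$

*Proof.* Initially $F(z)-\mu\mathbf 1=\mu^2G\mathbf 1$, which by (2) has norm at most $\mu^2H^2=\mu/2$.

Suppose (3) holds before an iteration. The matrix $ZGZ=(AZ)^\top(AZ)$ is positive semidefinite, so all eigenvalues of the symmetric matrix $\mu I+ZGZ$ are at least $\mu$. Thus $h$ exists and $\|h\|\le1/2$. In particular, the new vector $z'=z\circ(\mathbf 1+h)$ is positive. By the equation defining $h$,

$$z\circ(\mathbf 1+Gz')=F(z)+ZGZh=\mu(\mathbf 1-h).$$

Multiplying coordinatewise by $\mathbf 1+h$ gives $F(z')=\mu(\mathbf 1-h\circ h)$. So, for $\mu'=(1+\delta)\mu$,

$$\|F(z')-\mu'\mathbf 1\|\le\mu\|h\|^2+\delta\mu\sqrt n\le\frac\mu4+\frac\mu8\le\frac{\mu'}2.\qquad\square$$

### 3.2 Computing the inseparable points

Call a vector $z\ge0$ *heavy* if $\mathbf 1^\top z>H\|Az\|$. A heavy vector is necessarily nonzero.

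**Lemma 2.** *Started from a heavy vector, the second loop returns a negative witness within $n$ rounds.*

*Proof.* We claim that the columns $a_i$ in the support of a heavy vector $z$ are linearly dependent. Otherwise, restricting them to suitable rows gives a nonsingular integer matrix, whose determinant is at least $1$ in absolute value. Cramer's rule and Hadamard's inequality then give

$$z_i\le\|Az\|\prod_{j\ne i}\|a_j\|\le \frac Hn\,\|Az\|\qquad\text{for all }i,$$

and summing over $i$ contradicts heaviness.

Any $d+1$ columns are dependent too, so the vector $u$ always exists. If $u\ge0$, it is a negative witness. If not, the choice of $t>0$ makes $z+tu$ nonnegative, with strictly smaller support than $z$. It is again heavy, because $Au=0$ and $\mathbf 1^\top u\ge0$. The support never becomes empty, so it can shrink at most $n-1$ times. $\square$

**Theorem 1.** *Algorithm 1 solves Certified Linear Classification in time $O(n^{3.5}L+nd^3)$.*

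*Proof.* When the first loop ends, $\mu>6nH^2$, and by Lemma 1 every coordinate of $F(z)$ lies in $[\mu/2,\,3\mu/2]$. If $A^\top(Az)=Gz>0$, then $Az$ separates the points. Otherwise $(Gz)_i\le0$ for some $i$, and

$$\mathbf 1^\top z\ge z_i\ge F(z)_i\ge\frac\mu2,\qquad\quad\|Az\|^2=z^\top Gz\le\mathbf 1^\top F(z)\le\frac{3n\mu}2<\Big(\frac{\mu}{2H}\Big)^2.$$

So $z$ is heavy, and Lemma 2 yields a negative witness.

Computing $A$, $G$ and $H$ takes time $O(n^2d)=O(nL)$. The first loop raises $\mu$ from $1/(2H^2)$ past $6nH^2$ in $O(\delta^{-1}\log(12nH^4))=O(\sqrt n\,L)$ iterations. With Gaussian elimination, each iteration costs $O(n^3)$, and each of the at most $n$ rounds of the second loop costs $O(d^3)$. $\square$

The next two remarks are not needed for the theorem.

*Remark 1 (Bit lengths).* The algorithm can be run on numbers of polynomial length. In the first loop, $\mathbf 1^\top z'\le\mathbf 1^\top F(z')\le n\mu\le6H^4$. Round each coordinate of $z'$ up to a multiple of $\eta=(2H)^{-9}$. By (2), each coordinate of $F(z')$ changes by at most $14H^6\eta$. The change in norm is therefore at most $14H^7\eta\le\mu/8$, which the last inequality in the proof of Lemma 1 can absorb. The weights now have $O(L)$ bits, and $\mu$ has polynomial length.

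In the second loop, $u$ is computed from columns of $A$ alone and can be taken integral and of polynomial length. With $z$ written over a common denominator, each round adds $O(1+\log\|u\|_1)$ bits to its entries. Gaussian elimination has polynomial bit complexity [5], so the whole algorithm does too.

*Remark 2 (Real data).* For real points, put $m_i=1$. Choose $H$ large enough that (2) holds and that $\mathbf 1^\top z\le H\|Az\|$ whenever the columns in the support of $z$ are independent. This is possible because there are finitely many supports. The correctness proof is unchanged, so it also proves the theorems of Gordan [7] and Kirchberger [10].

### 3.3 Accompanying checker

A positive answer is verified by testing (1), in time $O(nd)$. For a negative answer, put $\lambda_i=m_iu_i$. The checker tests that the at most $d+1$ listed weights are positive, that there is at least one, and that $\sum_i\lambda_iy_ix^i=0$. This takes time $O(d^2)$.

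The last coordinate of that equation says that both classes have the same total weight $\sigma>0$. Hence

$$x^*=\frac1\sigma\sum_{y_i=1}\lambda_ix^i=\frac1\sigma\sum_{y_i=-1}\lambda_ix^i\tag{4}$$

lies in the convex hulls of both selected classes, which recovers the form of certificate used in [2].

Here $x^*$ is computed after the elimination. Lemma 3 of [2] states that a common point chosen beforehand can be preserved, but this can fail: a point interior to two triangles in the plane needs all six vertices. The theorem of [2] is unaffected, since the point can be recomputed at the end.

## 4 A Dimension-Free Extension

Let $D=\max\{\operatorname{diam}P,\operatorname{diam}Q\}$. A hyperplane separates a subset of the data with *normalized margin* $\varepsilon$ if it separates that subset strictly and has distance at least $\varepsilon D$ from each of its points.

*Problem 2 (Approximate Certified Linear Classification).*
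**Given:** labeled points as above, and $\varepsilon>0$.
**Return:** a vector satisfying (1), or $O(1/\varepsilon^2)$ of the points that no hyperplane separates with normalized margin $\varepsilon$.

```
Algorithm 2: Approximate Certified Linear Classification

k ← ⌈4/ε²⌉;  run Algorithm 1
if its answer is True, or d+1 ≤ 2k, then return its answer
w ← 0
for j = 1, …, k do
    choose p_j ∈ P minimizing wᵀp_j, and q_j ∈ Q maximizing wᵀq_j
    w ← w + p_j − q_j
return (False, p_1, …, p_k, q_1, …, q_k)
```

**Theorem 2.** *Algorithm 2 solves Approximate Certified Linear Classification deterministically in time $O(n^{3.5}L+nd^3)$. It returns a separating hyperplane whenever one exists.*

*Proof.* By Theorem 1, we need only consider the case in which the loop is reached. The point $x^*$ of (4) then lies in the convex hulls of both $P$ and $Q$. At each step, therefore,

$$w^\top p_j\le w^\top x^*\le w^\top q_j,\qquad\|p_j-q_j\|\le\|p_j-x^*\|+\|x^*-q_j\|\le2D.$$

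So each step increases $\|w\|^2$ by at most $4D^2$, and at the end

$$\Big\|\frac1k\sum_jp_j-\frac1k\sum_jq_j\Big\|=\frac{\|w\|}k\le\frac{2D}{\sqrt k}\le\varepsilon D.\tag{5}$$

If the returned points were separable with normalized margin $\varepsilon$, these two centroids would be distinct and at least $2\varepsilon D$ apart, contradicting (5). The loop runs only when $k\le d$, so it costs $O(ndk)=O(nd^2)$. $\square$

An answer inherited from Algorithm 1 is checked as in Section 3.3. Otherwise the checker tests (5), as in [2].

## 5 Conclusions

Certified linear classification can be solved, within the time bound of Bonifaci and Galatro, without solving a linear program. Invariant (3) yields either a separator or a heavy vector, and elimination turns a heavy vector into an exact witness of Kirchberger's size. A natural question is whether the two loops can be merged, so that the Newton iteration selects the witness points by itself in the same running time.
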